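# Adaptation Rates Alone Are Universal for Test-Time Personalization of BN–ReLU Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Test-time personalization adapts a global model to a new client without labels. The ATP algorithm of Bao et al. fixes the global model and learns only one adaptation rate per module. We show that this mechanism becomes universal when it is repeated with step-dependent rates. Consider any $K$-class network that ends in batch normalization (BN), ReLU and a linear layer of width $p\ge 2K+7$. Assume that its BN biases are nonzero with distinct absolute values, and that its class rows are distinct. For every client population and every circuit that labels a batch from its penultimate features, one schedule of bounded, signed rates for three modules reproduces the circuit's labels. The guarantee holds outside a small-probability event, on batches that satisfy explicit separation conditions and whose features are linearly independent on $p-K-6$ channels. The length and bit size of the schedule are polynomial, up to a start-up cost that is independent of the circuit and vanishes if the last layer may be rescaled. Consequently, under any type of distribution shift, rates learned from source clients asymptotically do as well as the Bayes rule based on the features, up to the probability of a degenerate batch. The construction uses high-precision arithmetic.

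## 1 Introduction

A model trained by federated learning is often deployed on clients that took no part in training and have no labels. Their data may differ from the training data in class frequencies, in appearance, or in both. Bao, Wei, Wang and He [1] formalized this problem as test-time personalized federated learning (TTPFL). They observed that standard adaptation methods help under one kind of shift and hurt under another. Their algorithm, ATP, keeps the usual updates, namely entropy gradients and BN running averages, and uses the source clients to learn a rate for each module.

The generalization theorem of [1] shows that rates which work on source clients also work on new clients. It does not say how good the best rates are. Rates appear to be a very weak form of control. They are fixed before the batch is seen, they are shared by all clients, and they only rescale directions chosen by a loss that knows nothing about the labels. A hypernetwork [2], in contrast, can compute an arbitrary function of the client's data.

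Existing universality theorems for gradient descent [3, 4, 5, 6] do not settle the matter, because they build the desired algorithm into the architecture or the initial weights. In TTPFL both are given. The main finding of this paper is the following.

> *On nondegenerate batches, three rates per step can make a given BN–ReLU classifier run any algorithm on its own features.*

The contributions are as follows.

- We exhibit obstructions for schedules that use only conventional signs, or only the last layer. (Section 3)
- We describe scheduled ATP, which repeats the ATP step on the last running mean, the last weight matrix and the last bias. (Section 4)
- Under explicit conditions on the model and the batch, we prove that scheduled ATP simulates every circuit with polynomial overhead, after a start-up cost independent of the circuit. (Section 5)
- We deduce that learning the rates attains the feature-based Bayes error, up to the probability of a degenerate batch, with no assumption on the type of shift. (Section 5)

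## 2 Related works

**Test-time adaptation** commonly updates BN statistics [7] or minimizes entropy [8]. The best layers to update depend on the shift [9]. Recent theory studies recovery time under an alignment assumption between the proxy loss and the task loss [10], and asks when unlabeled evidence identifies a good adaptation action [11]. We assume no relation between entropy and accuracy.

**Learned step sizes** appear in Meta-SGD [12] and, per layer and per step, in MAML++ [13]. Negative rates are analyzed in [14]. Sharma [15] proves capacity and hardness results for step-size tuning on specially constructed objectives. These works do not determine which algorithms the rates of a given network can express.

**Ensemble control** steers many systems with one open-loop signal [16, 17]. This is the viewpoint taken here, with one system for each batch. The general theorem of [17] is qualitative and assumes a Lie-algebraic density condition. Our proof constructs the controls and bounds their length.

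**Borrowed techniques.** Computing with elementary matrices follows Ben-Or and Cleve [18], and rescaling limits of such products are used in [19]. Storing bits in the base-4 digits of a real number follows Siegelmann and Sontag [20]. ReLU breakpoints have been used to extract weights [21] and to separate the samples of a batch [22].

**Comparison with universality of gradient descent.** Finn and Levine [3] construct a network on which one gradient step approximates a given learning rule. Abbe and Sandon [4] and Abbe et al. [5] obtain polynomial overhead, and Welper [6] gives a related construction. In each case the network is designed for the simulation. In [23], the computation is encoded in the training data. Here the network, its weights, the loss and the data are all given, and only the rates depend on the algorithm. The price is precision: [5] needs only logarithmically many bits, whereas we use polynomially many.

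## 3 Motivation

This section fixes the setting and shows why two natural families of schedules cannot be universal.

### 3.1 Test-time personalization by adaptation rates

**Preliminary.** A client distribution is drawn from a meta-distribution $\mathcal Q$. A batch $X=(x_1,\dots,x_B)$, $B\ge2$, and its hidden labels in $\{1,\dots,K\}$, $K\ge 2$, are drawn i.i.d. from that client. The model is

$$f(x)=\operatorname{softmax}\Big(b+W\operatorname{ReLU}\big(\gamma\odot(g(x)-\mu)/\sigma+\beta\big)\Big),$$

where the backbone $g$ is any measurable map into $\mathbb R^p$. We call $V=(b,W)\in\mathbb R^{K\times(p+1)}$ the *head*. A subscript $G$ marks the global model. The *features* $\psi_1,\dots,\psi_B$ are the ReLU outputs of the global model on the batch.

Let $\hat\mu=\frac1B\sum_i g(x_i)$, and let $\ell_H$ be the average prediction entropy on the batch at the current parameters. The ATP step [1], restricted to three modules, is

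$$\mu\leftarrow\mu+\alpha^\mu(\hat\mu-\mu),\qquad W\leftarrow W-\alpha^W\nabla_W\ell_H,\qquad b\leftarrow b-\alpha^b\nabla_b\ell_H. \tag{1}$$

A *schedule* $\boldsymbol\alpha$ is a finite list of triples $(\alpha^\mu,\alpha^W,\alpha^b)$, applied in order on the same batch. Its error $\varepsilon(\boldsymbol\alpha)$ is the expected fraction of the batch that the final model misclassifies, with ties broken by class index.

**Breakpoints.** At all times $\mu=\hat\mu+t(\mu_G-\hat\mu)$ for a scalar $t$. Initially $t=1$, and each step multiplies $t$ by $1-\alpha^\mu$. Put $\delta_j=\gamma_j(\hat\mu_j-\mu_{G,j})/\sigma_j$. If $\delta_j\neq0$, the output of channel $j$ on sample $i$ is

$$\psi_{ij}(t)=\big(\beta_j+\gamma_j(g_j(x_i)-\hat\mu_j)/\sigma_j+t\delta_j\big)_+=\big(\delta_j(t-\tau_{ij})\big)_+ . \tag{2}$$

This defines the *breakpoints* $\tau_{ij}$. Note that $\psi_i=\psi_i(1)$.

### 3.2 Limitation of conventional schedules

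**Proposition 3.1 (Conventional signs cannot overturn a consensus).** Let $K=2$. Suppose the global head strictly prefers class 1 on $\psi_i(t)$ for all $i$ and all $t\in[0,1]$. Then every schedule with $\alpha^W,\alpha^b\ge0$ and $\alpha^\mu\in[0,1]$ predicts class 1 on the whole batch.

**Proposition 3.2 (The last layer sees only inner products).** If $\alpha^\mu=0$ at every step, the final logits depend on the batch only through the initial logits and the Gram matrix $(\langle\psi_i,\psi_{i'}\rangle)$.

The second statement is the familiar rotation invariance of gradient descent [24]. Both are proved in Appendix B.1. They point to two distinctive choices in ATP: its rates are signed, and it adapts running statistics together with trainable parameters.

## 4 Scheduled ATP

### 4.1 Training phase: choose a schedule on source clients

Fix a length $T$. Each of $N$ independent source clients holds one labeled batch, independent of the global model. Let $\hat{\boldsymbol\alpha}\in\mathbb R^{3T}$ minimize the average error after adaptation on these batches. Nothing else is trained.

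### 4.2 Testing phase: run the schedule on a target client

The target client starts from the global model, applies (1) $T$ times, and predicts. It uses no auxiliary network and no optimizer state, and the rates do not react to its data.

**How a schedule can compute.** We treat the $p+1$ columns of the head as registers. Near zero logits, an entropy step is almost linear in these registers, but its matrix depends on the unknown batch. The main difficulty is to obtain operations that are the same for all batches.

The running mean provides them. A second difference in $t$ of the average feature vector points along a single, unknown coordinate axis. Centering by BN also makes the known vector $\beta$ a fixed linear combination of average feature vectors. Inner products with $\beta$ identify the axes, and this yields batch-independent linear operations on the registers. The first nonlinear term of the entropy gradient then supplies multiplication.

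## 5 Theoretical analysis

This section states the main results. Full proofs are in Appendix B. Put $p_0=p-K-6$, and let $\Pi$ be the projection of $\mathbb R^K$ that subtracts the mean coordinate.

**Assumption 5.1 (Global model).** The width satisfies $p\ge2K+7$. The entries of $\beta$ and $V_G$ are rational, with total bit length at most $L$. The numbers $|\beta_j|$ are nonzero and distinct. The $K$ rows of $V_G$ are distinct.

The last condition is necessary, since equal rows remain equal under (1).

A *head circuit* is a Boolean circuit whose input is the sorted list of the $B$ feature vectors, with entries rounded to the nearest multiple of $2^{-q}$ and capped at $2^q$. Its output is an integer head that is zero outside the bias and the first $p_0$ channels. A *label circuit* receives the same list together with one of its members, and outputs a class for that member. The size of a circuit counts its inputs and outputs as well as its gates.

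**Definition 5.2 (Regular batch).** Let $1/\eta\ge4$ be an integer. A batch is *$\eta$-regular* if:

- **(R1)** $\eta\le|\delta_j|\le1/\eta$ and $|\tau_{ij}|\le1/\eta$ for all $i,j$;
- **(R2)** the $pB$ breakpoints and the number 1 are pairwise at least $\eta$ apart;
- **(R3)** each $2^q\psi_{ij}$ is at distance at least $\eta$ from $\mathbb Z+\frac12$.

It is *$\eta$-independent* if the $B\times p_0$ matrix of the first $p_0$ channels has $B$ singular values, all at least $\eta$.

Suppose all $\gamma_j\ne0$ and $(g(x_1),\dots,g(x_B))$ has a density. Then, for fixed $q$, the probability of regularity tends to 1 as $\eta\to0$, because each exact coincidence is a null event. Independence requires $B\le p_0$.

**Theorem 5.3 (Universality).** Under Assumption 5.1, for every $\mathcal Q$, $B$ and $\eta$ there is a finite $T_0$ with the following property. For every $q$ and every head or label circuit $\mathsf C$ of size $s$, there is a rational schedule with

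$$|\alpha^W|,\,|\alpha^b|\le\eta,\qquad|\alpha^\mu|\le2,$$

whose length and total bit length are at most

$$T_0+\operatorname{poly}(s,p,B,L,1/\eta).$$

It ends with $\mu=\mu_G$. Outside an event of probability at most $\eta$:

**(a)** If $\mathsf C$ is a head circuit and the batch is $\eta$-regular, the final head satisfies $\|\Pi V/r-\Pi\mathsf C(X)\|_F\le\eta$. Here $r>0$ does not depend on the batch.

**(b)** If $\mathsf C$ is a label circuit and the batch is $\eta$-regular and $\eta$-independent, the adapted network predicts exactly the labels of $\mathsf C$ on the whole batch.

If the global head may first be multiplied by a small positive constant, one can take $T_0=0$.

The polynomial is universal, and $T_0$ does not depend on the circuit. Neither centering nor positive scaling of a head changes its predicted labels. Part (a) allows any batch size and covers fixed-point hypernetworks that generate such a head from the features. Part (b) covers arbitrary transductive classifiers on the features.

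Let $\varepsilon^*$ be the smallest error of any measurable rule that knows $\mathcal Q$ and sees the features of the batch. Call a batch *degenerate* if some $\delta_j=0$, or two of the numbers in (R2) coincide, or its features are linearly dependent on the first $p_0$ channels.

**Theorem 5.4 (Learning the Bayes rule).** Under Assumption 5.1, the following hold for every $\mathcal Q$.

**(a)** The infimum over all finite schedules satisfies
$$\inf_{\boldsymbol\alpha}\varepsilon(\boldsymbol\alpha)\le\varepsilon^*+\Pr(X\text{ is degenerate}).$$

**(b)** With probability at least $1-\zeta$ over the source clients,
$$\varepsilon(\hat{\boldsymbol\alpha})\le\inf_{\boldsymbol\alpha\in\mathbb R^{3T}}\varepsilon(\boldsymbol\alpha)+O\!\left(\frac{T^2pBK+\sqrt{\log(1/\zeta)}}{\sqrt N}\right).$$

If $T\to\infty$ and $T=o(N^{1/4})$, the learned schedule therefore attains the bound in (a) asymptotically. This covers label shift, feature shift and any combination of them. In view of Theorem 5.3, $\operatorname{poly}(T_0,s,p,B,L,1/\eta)$ source clients suffice to compete with all label circuits of size $s$, up to $O(\eta)$ and the probability that the batch conditions fail.

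## 6 Conclusion

For a nondegenerate network ending in BN, ReLU and a linear layer, adaptation rates can express every labeling algorithm on regular, independent batches. In this setting, the trade-off between types of shift is not forced by the entropy loss or by keeping the global model fixed. The main remaining question is how much of this power survives with short schedules and low precision.

## A More discussions

**Limitations.** The results concern expressive power and sample complexity. They give no efficient method for the minimization in Section 4.1, and the polynomials are large. The head becomes exponentially small, so ordinary floating-point arithmetic would not suffice, and nothing is claimed about calibration. Without rescaling, $T_0$ comes from compactness and approximation arguments and is not bounded explicitly.

The benchmark $\varepsilon^*$ sees features rather than raw inputs. The backbone is arbitrary, but pooling or a skip connection between the last BN layer and the head is not covered.

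## B Theoretical analysis

Throughout, "poly" denotes a universal polynomial in $p,B,L,1/\eta$ and any displayed arguments. The *size* of a schedule or program is its total bit length. Heads carry the Frobenius norm, and products of maps act from right to left.

### B.1 Definitions: registers and moments

Entropy steps neither use nor change the mean row of the head. We may therefore assume that its columns $v_0=b,v_1,\dots,v_p$, the *registers*, lie in $\mathbb L=\Pi\mathbb R^K$.

Let $\phi(z)$ be $-K$ times the gradient of the entropy of $f=\operatorname{softmax}(z)$. Explicitly,

$$\phi(z)_y=Kf_y\big(z_y-\langle f,z\rangle\big).$$

Write $z_i(t)=b+W\psi_i(t)$ and $a=\alpha/K$. The bias step and the weight step are

$$b\leftarrow b+\frac aB\sum_i\phi(z_i(t)),\qquad W\leftarrow W+\frac aB\sum_i\phi(z_i(t))\,\psi_i(t)^\top. \tag{3}$$

On the unit ball of $\mathbb L$, Taylor expansion gives

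$$\phi(z)=z+\chi(z)+O(\operatorname{poly}\cdot\|z\|^{\nu+1}),\qquad D\phi(z)=I+O(\operatorname{poly}\cdot\|z\|). \tag{4}$$

For $K\ge3$ we have $\nu=2$ and $\chi(z)=\Pi(z\odot z)$. For $K=2$ we have $\phi(x,-x)_1=x\operatorname{sech}^2x$, so $\nu=3$ and $\chi(z)=-z\odot z\odot z$. With $\ell_y=\Pi e_y$,

$$\chi(x\ell_y)=\kappa x^\nu\ell_y, \tag{5}$$

where $\kappa=1-2/K$ for $K\ge3$ and $\kappa=-1/4$ for $K=2$.

*Proof of Propositions 3.1 and 3.2.* A step taken at $t$ adds to $z_i(t')$ the vector

$$\frac1B\sum_{i'}\big(a^b+a^W\langle\psi_{i'}(t),\psi_i(t')\rangle\big)\phi(z_{i'}(t)).$$

Setting $t=t'=1$ proves Proposition 3.2. In Proposition 3.1, $t$ stays in $[0,1]$ and all the coefficients are nonnegative. Since $\phi(z)_1$ has the sign of $z_1$, induction gives $z_i(t')_1>0$ for all $i$ and $t'\in[0,1]$. ∎

From now on we update one module at a time, and require $|a|\le\eta/K$. Let $\Xi$ be the compact set of parameters $\xi=(\delta,\tau)$ satisfying (R1), (R2) and

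$$-\frac1B\sum_i\delta_j\tau_{ij}=\beta_j\quad\text{for all }j. \tag{6}$$

Equation (6) holds automatically for actual batches, by (2).

Put $\Delta=\eta/8$. Gradient steps will be taken only on the grid

$$\mathbb T=\{t\in\Delta(\mathbb Z+\tfrac12):|t|\le2/\eta\}.$$

BN steps with $|\alpha^\mu|\le2$ move between any two points of $\mathbb T\cup\{1\}$ in $O(\log(1/\eta))$ steps. We insert these moves silently, and begin and end each schedule at $t=1$.

Define

$$m_t=\frac1B\sum_i\psi_i(t),\qquad M_t=\frac1B\sum_i\psi_i(t)\psi_i(t)^\top.$$

The *moments* are the entries of $m_t$ and the off-diagonal entries of $M_t$, for $t\in\mathbb T$. They lie in $[0,9/\eta^4]$.

**Lemma B.1 (Average features).**

(a) $\beta/2$ is a rational combination of the $m_t$ whose coefficients sum to 1 and do not depend on $\xi$.

(b) At each interior grid point, $d_t=m_{t+\Delta}-2m_t+m_{t-\Delta}$ is a nonnegative multiple of a coordinate vector. For each $j$,
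$$\sum_t d_{t,j}\le1,\qquad\max_t d_{t,j}\ge\rho_*:=\frac{\eta\Delta}{2B}.$$

*Proof.* For $t>1/\eta$, (6) gives $m_{t,j}=(\beta_j+t\delta_j)\mathbf 1\{\delta_j>0\}$. Linear extrapolation to $t=0$ from two such grid points gives $\beta_j\mathbf 1\{\delta_j>0\}$. Two points below $-1/\eta$ give $\beta_j\mathbf 1\{\delta_j<0\}$. Averaging the two extrapolations proves (a).

By (2),

$$d_t=\frac1B\sum_{i,j}|\delta_j|\,(\Delta-|t-\tau_{ij}|)_+\,e_j. \tag{7}$$

At most one term is nonzero, by (R2). Summing over $t$ gives $\sum_td_{t,j}=\Delta|\delta_j|\le1$. Every breakpoint is within $\Delta/2$ of a grid point, which gives the lower bound. ∎

### B.2 Linear operations that do not depend on the batch

Replace $\phi$ by the identity in (3). The resulting *linearized steps* act on each row $(b,w)\in\mathbb R\times\mathbb R^p$ by

$$b\leftarrow b+a(b+\langle m_t,w\rangle),\qquad\text{respectively}\qquad w\leftarrow w+a(bm_t+M_tw).$$

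Write the second map as $I+aN_t$.

**Definition B.2 (Feasible map).** A family of linear maps $G_\xi$, indexed by rational parameters, is *feasible* if the following holds. For every $n$, some sequence of linearized steps, independent of $\xi$, has product within $2^{-n}$ of $G_\xi$ for all $\xi\in\Xi$. Its size must be poly in $n$ and the bit length of the parameters.

Each step has norm at most poly, so feasible maps have norm at most $2^{\operatorname{poly}}$. Hence products of polynomially many feasible maps are feasible. So are maps approximated within $2^{-n}$ by such products of size $\operatorname{poly}(n)$. We nest these two rules only a bounded number of times.

In the coordinates $(c,w)$, where $c=b+\langle\beta,w\rangle/2$, define

$$S(\lambda):c\leftarrow\lambda c,\qquad R(x):c\leftarrow c+\langle x,w\rangle,\qquad U(y):w\leftarrow w+cy.$$

Note that $R(x)R(x')=R(x+x')$, and likewise for $U$.

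**Lemma B.3 (Basic maps).** The following maps are feasible:

- $S(\lambda)$, for rational $\lambda>0$;
- $R(x)$, for rational combinations $x$ of the $m_t$ with coefficient sum zero;
- $U(y)$, for all rational combinations $y$ of the $m_t$.

*Proof.* A bias step at $t$ fixes $w$ and multiplies $b+\langle m_t,w\rangle$ by $1+a$. Thus $O(1+K|\log\lambda|/\eta)$ steps give exactly

$$J_t(\lambda):\ b\leftarrow\lambda b+(\lambda-1)\langle m_t,w\rangle.$$

Direct calculation shows that

$$J_{t'}(\tfrac12)J_t(2)=R\big(\tfrac12(m_t-m_{t'})\big),\qquad J_t(\lambda)R(x)J_t(1/\lambda)=R(\lambda x).$$

Exchanging $t$ and $t'$ changes the sign, so the claim for $R$ follows. By Lemma B.1(a),

$$S(\lambda)=R\big((\lambda-1)(\beta/2-m_t)\big)J_t(\lambda)$$

is feasible. Finally, the block of $N_t$ from $c$ to $w$ is $m_t$. Therefore, for every rational $\lambda$,

$$S(2^{-n})(I+\lambda2^{-n}N_t)S(2^n)=U(\lambda m_t)+O(|\lambda|\operatorname{poly}\cdot2^{-n}).\qquad∎$$

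The next lemma multiplies by polynomials at a cost polynomial in their degree.

**Lemma B.4 (Polynomial multipliers).** Let $x,y,y'$ depend on $\xi$. Suppose $R(\lambda x)$, $U(\lambda y)$ and $U(\lambda y')$ are feasible for rational $\lambda$. Then

$$R\big(P(\langle x,y\rangle,\langle x,y'\rangle)\,x\big)$$

is feasible for rational polynomials $P$, given by their full lists of coefficients. The same holds with $R$ and $U$ exchanged.

*Proof.* Put $u=\lambda_1y+\lambda_2y'$, $\theta=\langle x,u\rangle$ and $G=(U(u)R(x))^k$. Both $G$ and $G^{-1}$ are feasible, at cost polynomial in $k$. The map $G$ acts on the pair $(c,\langle x,w\rangle)$ by

$$A=\begin{pmatrix}1&1\\ \theta&1+\theta\end{pmatrix}^{k}.$$

Here $\det A=1$. The entry $A_{22}$ is a polynomial of degree $k$ in $\theta$, and all its coefficients are positive integers of size $2^{O(k)}$.

We have $G^{-1}R(\epsilon x)G=I+\epsilon N$, where

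$$N(c,w)=\big(A_{21}c+A_{22}\langle x,w\rangle\big)\,G^{-1}(1,0).$$

The $c$-coordinate of $G^{-1}(1,0)$ is $(A^{-1})_{11}=A_{22}$. So the block of $N$ from $w$ to $c$ is $A_{22}^2x^\top$, and

$$S(2^n)(I+\lambda2^{-n}N)S(2^{-n})=R(\lambda A_{22}^2x)+O(|\lambda|\,\|N\|\,2^{-n}).$$

Thus $R(\lambda A_{22}^2x)$ is feasible.

For $i+j\le2k$, the coefficient of $\lambda_1^i\lambda_2^j$ in $A_{22}^2$ is a positive integer times $\langle x,y\rangle^i\langle x,y'\rangle^j$. Lagrange interpolation on $(\lambda_1,\lambda_2)\in\{0,\dots,2k\}^2$ extracts it, with rational weights of $\operatorname{poly}(k)$ bits. Take $k\ge\deg P$ and use the additivity of $R$.

For the last claim, transpose every identity, using $R(x)^\top=U(x)$ and $S(\lambda)^\top=S(\lambda)$. ∎

**Proposition B.5 (Linear gates).** The following operations are feasible.

- **(G1)** Any constant rational linear map of the registers with nonnegative determinant.
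- **(G2)** $v_k\leftarrow v_k+\lambda\theta v_j$, for $j\ne k$, rational $\lambda$, and any moment $\theta$.

*Proof.* We first obtain $R(\lambda e_j)$. Let $D=\lceil\ln(2p)/\rho_*^2\rceil$, and consider the polynomial

$$P_j(\theta_1,\theta_2)=\left(\frac{1-(1-\theta_1)^D}{\theta_1}\right)^{p-1}\prod_{k\ne j}\frac{\theta_2^2-\beta_k^2\theta_1}{\beta_j^2-\beta_k^2}.$$

If $d_t=\rho e_k$, then $(\langle d_t,d_t\rangle,\langle d_t,\beta\rangle)=(\rho^2,\rho\beta_k)$. At this point $P_j$ vanishes when $k\ne j$. When $k=j$ it equals $(1-(1-\rho^2)^D)^{p-1}$, which lies in $[0,1]$ and is at least $1/2$ for $\rho\ge\rho_*$. By Lemma B.1(b),

$$x_j:=\sum_tP_j\big(\langle d_t,d_t\rangle,\langle d_t,\beta\rangle\big)d_t=\pi_je_j,\qquad\rho_*/2\le\pi_j\le1.$$

Lemmas B.3 and B.4, with $x=y=d_t$ and $y'=\beta$, show that $R(\lambda x_j)$ is feasible.

Since $\pi_j=\langle x_j,\beta\rangle/\beta_j$, a second use of Lemma B.4 applies to the vector

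$$\sum_{i=0}^{D'-1}(1-\pi_j)^ix_j=\big(1-(1-\pi_j)^{D'}\big)e_j.$$

For $D'=\lceil 2n/\rho_*\rceil$ this is within $2^{-n}$ of $e_j$. Hence $R(\lambda e_j)$ is feasible, and so is $R(\lambda\beta)$. We can now repeat the argument with $R$ and $U$ exchanged, which gives $U(\lambda e_j)$.

Elementary matrices satisfy the commutator identity

$$[E_{ij}(\theta),E_{jk}(\theta')]=E_{ik}(\theta\theta')\qquad(i,j,k\text{ distinct}). \tag{8}$$

So all rational elementary matrices are feasible. Gaussian elimination writes a rational matrix of positive determinant as a product of one $S(\lambda)$ and $O(p^2)$ elementary matrices, with polynomial bit length. For a singular matrix, replace the diagonal zeros in its rank normal form by $\pm2^{-n}$, with signs that make the determinant positive. The coordinates $(b,w)$ and $(c,w)$ differ by a constant rational map, so (G1) follows.

Every moment $\theta$ is an off-diagonal entry of some $N_t$ in the coordinates $(b,w)$, say from coordinate $j$ to coordinate $k$. Let $\Gamma$ be diagonal, with $2^n$ at $j$, $2^{-n}$ at $k$, and 1 elsewhere. Then

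$$\Gamma^{-1}(I+\lambda4^{-n}N_t)\Gamma=E_{kj}(\lambda\theta)+O(|\lambda|\operatorname{poly}\cdot2^{-n}).$$

Conjugation by signed permutations of determinant 1 moves this gate to any pair of registers. ∎

### B.3 True entropy steps and a nonlinear gate

If a schedule acts on heads by $\Phi$, its action *at scale $r$* is $\Phi^r(V)=\Phi(rV)/r$.

**Lemma B.6 (Realizing linear gates).** For each feasible $G$ with parameters of at most $n$ bits, there is a schedule of size $\operatorname{poly}(n)$ with the following property. For all $r\le2^{-\operatorname{poly}(n)}$ and $\xi\in\Xi$, the map $\Phi^r$ is within $2^{-n}$ of $G$, in value and derivative, on $\|V\|\le2^n$.

*Proof.* Take $k=\operatorname{poly}(n)$ linearized steps with error $2^{-n-1}$, and use the same rates. At scale $r$, a true step uses $\phi(rz)/r$ in place of $z$. By (4), the difference is at most $\operatorname{poly}\cdot r\|z\|^2$ in value and $\operatorname{poly}\cdot r\|z\|$ in derivative, as long as $r\|z\|\le1$. Each step enlarges norms and earlier errors by at most a factor poly. By induction over the steps, the total discrepancy is at most $2^{\operatorname{poly}(k,n)}r$ once $r\le 2^{-\operatorname{poly}(k,n)}$. ∎

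**Lemma B.7 (Nonlinear gate).** For $j\ge1$, consider the operation

- **(G3)** $v_0\leftarrow-\chi(v_j)$, with all other registers unchanged.

For every $r\le2^{-\operatorname{poly}(n)}$, a schedule of size $\operatorname{poly}(n,\log(1/r))$ performs (G3) at scale $r$ within $2^{-n}$, for all $\xi\in\Xi$ and $\|V\|\le2^n$.

*Proof.* Fix $t\in\mathbb T$ and put $\Lambda=1+\eta/K$. The schedule has three parts.

1. Apply the linear gate $v_0\leftarrow v_j-Wm_t$.
2. At $t$, take $k$ bias steps with $1+a=\Lambda$, and then $k$ bias steps with $1+a=1/\Lambda$.
3. Apply the linear gate $v_0\leftarrow(v_0+Wm_t-v_j)/\omega$, with $\omega>0$ defined below.

Both linear gates are products of gates (G1) and (G2). Put $r_1=r\Lambda^k$. Let $C$ denote quantities bounded by $2^{\operatorname{poly}(n)}$ independently of $r$ and $r_1$.

During part 2, let $r'\in[r,r_1]$ be $r$ times the product of the factors $1+a$ used so far. Write the actual mean logit as $r'x$. Initially $x$ is the rescaled register $v_j$. Since $W$ is fixed, the actual logits are $r'x+r\tilde z_i$, where $\sum_i\tilde z_i=0$ and $\|\tilde z_i\|\le C$. While $\|x\|\le2^n+1$, equation (4) gives

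$$\frac1B\sum_i\phi(r'x+r\tilde z_i)=r'x+r'^{\,\nu}\chi(x)+O\big(C(r'^{\,\nu+1}+r'^{\,\nu-1}r)\big).$$

One step therefore acts by

$$x\leftarrow x+\frac a{1+a}\,r'^{\,\nu-1}\chi(x)+O\big(C(r'^{\,\nu}+r)\big).$$

The scales are geometric and $k\le\operatorname{poly}\cdot\log(1/r)$. So $x$ moves in total by $O(C(r_1^{\nu-1}+r\log(1/r)))$, and the bound on $\|x\|$ persists when $r_1$ and $r$ are small.

Pair the upward step from $r\Lambda^i$ with the downward step from $r\Lambda^{i+1}$. Using $2\nu-2\ge\nu$, we obtain

$$x_{\rm end}=v_j-\omega\chi(v_j)+O\big(C(r_1^\nu+r\log(1/r))\big),$$

where

$$\omega=(\Lambda-1)(\Lambda^{\nu-1}-\Lambda^{-1})\sum_{i=0}^{k-1}(r\Lambda^i)^{\nu-1}.$$

The number $\omega$ is within a factor poly of $r_1^{\nu-1}$. Part 3 thus produces $-\chi(v_j)$ with error

$$O\big(C(r_1+r_1^{1-\nu}r\log(1/r))\big).$$

Rounding $1/\omega$ to the nearest integer preserves this bound.

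We now choose the parameters in order. First fix $r_1=2^{-\operatorname{poly}(n)}$, up to a factor of 2, so that the first error term is at most $2^{-n}/3$. The rounded $1/\omega$ then has $\operatorname{poly}(n)$ bits. Next use Lemma B.6 for parts 1 and 3, with enough precision that their errors, even after amplification by $C/\omega$, total at most $2^{-n}/3$. Finally require $r\le2^{-\operatorname{poly}(n)}$ to be small enough for Lemma B.6 and for the remaining error term, and choose $k$ to reach $r_1$. ∎

A *program* is a sequence of gates (G1)–(G3). We will use $v_0$ as a scratch register. Any linear assignment that also clears $v_0$ is singular, so it is allowed by (G1).

**Corollary B.8 (Realizing programs).** For a program of size $s'$ and every $r\le2^{-\operatorname{poly}(s',n)}$, a schedule of size $\operatorname{poly}(s',n,\log(1/r))$ reproduces its output at scale $r$ within $2^{-n}$. This holds for all $(\xi,V)$ whose exact trajectory has norm at most $2^n$, even if the starting point is perturbed by $2^{-\operatorname{poly}(s',n)}$.

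*Proof.* Each gate is $2^{\operatorname{poly}(s',n)}$-Lipschitz on the ball of radius $2^n+1$. Apply Lemmas B.6 and B.7 with precision $\operatorname{poly}(s',n)$, and add the propagated errors. ∎

### B.4 Recovering the batch from its moments

**Lemma B.9 (Reconstruction).** For $\xi\in\Xi$, the moments determine the multiset $\{\psi_1(t),\dots,\psi_B(t)\}$ for every real $t$. A circuit of size $\operatorname{poly}(n)$ computes this multiset at $t=1$ within $2^{-n}$, from moments given within $2^{-n}/\operatorname{poly}$.

*Proof.* Mark the pairs $(t,j)$ with $d_{t,j}>\rho_*/2$. By (7), each mark is within $\Delta$ of a breakpoint of channel $j$, and every breakpoint has a mark. By (R2), marks of different breakpoints are at least $6\Delta$ apart. We can therefore keep one mark $t_0$ for each breakpoint $\tau_{ij}$.

The three grid points on either side of $t_0$ lie on the corresponding side of $\tau_{ij}$, with no other breakpoint in between. The moments are piecewise quadratic in $t$, so interpolation recovers their left and right pieces. The right piece minus the left piece is

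$$\frac{|\delta_j|}B(t-\tau_{ij})\quad\text{for }m_{t,j},\qquad\frac{|\delta_j|}B(t-\tau_{ij})\,\psi_{ik}(t)\quad\text{for }M_{t,jk},\ k\ne j,$$

where $\psi_{ik}$ is affine near $\tau_{ij}$. These formulas give $|\delta_j|$, $\tau_{ij}$ and $\psi_{ik}(\tau_{ij})$. The sign of $\delta_j$ is read from $m_{t,j}$ at the largest grid point, which is zero if $\delta_j<0$ and at least $1/2$ otherwise.

The value $\psi_{ik}(\tau_{ij})$ is either zero or at least $\eta^2$. In the latter case it identifies the breakpoint

$$\tau_{ik}=\tau_{ij}-\psi_{ik}(\tau_{ij})/\delta_k,$$

and we *link* the two breakpoints. Only breakpoints of the same sample are linked.

Suppose two channels of one sample are both active at $t$. The interval on which both are active has a finite endpoint. This endpoint is the breakpoint of one channel, and the other channel is active there by (R2). Hence the two are linked.

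The linked classes among the units active at $t$ are thus exactly the supports of the nonzero feature vectors. Their values follow from (2), and the remaining vectors are zero.

The procedure uses polynomially many operations. Each computed number has a formula of bounded depth in the moments. All denominators are at least $1/\operatorname{poly}$, and all cases that must be distinguished are separated by $1/\operatorname{poly}$. Activity at $t=1$ is decided with such a margin by (R2). This gives the stated precision and size. ∎

### B.5 Running a circuit in the registers

The *seed state* $V_*$ has $v_y=\ell_y$ for $1\le y<K$, and all other registers zero.

**Proposition B.10 (Circuit simulation).** Let a circuit of size $s'$ map fixed-point approximations of the moments, of accuracy $2^{-n}$, to an integer head supported on columns $0,\dots,p_0$. There is a program of size $\operatorname{poly}(s',n)$ with the following property, outside a subset of $\Xi$ of probability at most $\eta/2$. Started at $V_*$, it stays bounded by $2^{\operatorname{poly}(s',n)}$ and ends within $\eta/2$ of the centered output of the circuit on some such approximations.

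*Proof.* Fix a class $y$, and represent a real number $x$ by $x\ell_y$. The seeds supply the constant 1, also for $y=K$, since $\ell_K=-\sum_{y<K}\ell_y$. Gates (G1) give affine operations.

By (5), gate (G3) gives cubes if $K=2$ and squares otherwise. Squares give cubes through

$$4x^3=(x+x^2)^2-(x-x^2)^2.$$

We use seven work registers: $v_0$, two for cubing, one for an operand bit, and three called $Z$, $Y$ and $\mathrm{Mem}$. Besides these and the $K-1$ seeds, there remain $p_0+1$ output registers.

*Comparisons.* If $2^{-k}\le|Z|\le1$, then $O(k)$ iterations of $Z\leftarrow(3Z-Z^3)/2$ give $\operatorname{sign}Z$ within $2^{-k}$. Indeed, $|Z|$ grows geometrically until it reaches $1/2$, and then converges quadratically to 1.

*Memory.* Store bits as $\mathrm{Mem}=\sum_{k\ge1}c_k4^{-k}$. Writing a new bit is linear. To read, copy $\mathrm{Mem}$ to $Y$ and repeat

$$c\leftarrow\mathbf 1\{4Y>2/3\},\qquad Y\leftarrow4Y-c.$$

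Each comparison has margin at least $1/3$. The NAND of two bits is $\mathbf 1\{c+c'<3/2\}$. So we can evaluate any circuit on stored bits.

*Input.* For each moment $\theta$, use (G2) to load $Y=\eta^4\theta/18+u$, where $u\in[0,1/2)$ is a fixed offset. Extract $n_1$ binary digits by repeating $c\leftarrow\mathbf 1\{2Y>1\}$ and $Y\leftarrow2Y-c$. For a suitable $n_1=\operatorname{poly}(n)$, these digits and $u$ yield the required approximation of $\theta$ by a small circuit.

Every comparison has margin at least $2^{-n_2}$ unless the initial $Y$ is closer than $2^{-n_2}$ to a multiple of $2^{-n_1}$. Draw $u$ uniformly from the multiples of $2^{-n_2}$ in $[0,1/2)$. For each $\xi$ and each moment, this bad event has probability at most $2^{1+n_1-n_2}$. Take $n_2=\operatorname{poly}(n)$ so that the union over all moments has probability at most $\eta/2$. By averaging, some fixed $u$ fails with probability at most $\eta/2$ over $\xi$.

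*Accuracy.* If $k$ bits are stored in total, the reading and input loops amplify errors in bits by at most $O(4^k)$. Polynomially many iterations per comparison therefore preserve all margins and make the bits as accurate as the output requires.

*Output.* An integer in two's complement is a linear combination of its bits. Add row $y$ of the circuit's output to the output registers, clear the work registers, and repeat for $y=1,\dots,K$. If the output is the matrix $O$, register $j$ ends near $\sum_yO_{yj}\ell_y=\Pi O_{\cdot j}$. A final singular linear gate moves these registers to columns $0,\dots,p_0$ and clears the others. ∎

### B.6 Starting from the given global model

**Lemma B.11 (Making seeds).** If the rows of $V$ are distinct, a sequence of gates of fixed form maps $V$ to $V_*$. It consists of gates (G1) and (G3) that do not depend on $V$, and elementary gates $v_k\leftarrow v_k+\theta v_j$ whose coefficients are Borel functions of $V$. For $V=V_G$ it is a program of size poly.

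*Proof.* For each pair of classes, the difference of the corresponding coordinates of $\sum_{j=0}^px^jv_j$ is a nonzero polynomial in $x$ of degree at most $p$. So for some integer $1\le x\le pK^2$, this vector $v$ has distinct coordinates. Take the least such $x$. Form $v$ in $v_0$ by elementary gates, move it to $v_K$, and clear the other registers.

Put $u_1=v$. If $K\ge3$, compute

$$u_{i+1}=\Pi(v\odot u_i)=\tfrac14\big(\chi(v+u_i)-\chi(v-u_i)\big),\qquad1\le i\le K-2.$$

Each $u_i$ is a monic polynomial of degree $i$ applied coordinatewise to $v$. By the Vandermonde determinant, $u_1,\dots,u_{K-1}$ form a basis of $\mathbb L$. Elementary gates now write each $\ell_y$ into $v_y$. Clear the rest.

At most $2K$ registers are used. For rational $V$, the coefficients solve rational linear systems of polynomial bit length. ∎

**Lemma B.12 (Correcting seeds).** There is $\varrho\in(0,1]$, depending only on $K$, such that a program of size $\operatorname{poly}(n)$ maps every $V$ with $\|V-V_*\|\le\varrho$ to within $2^{-n}$ of $V_*$. Its trajectory is bounded by poly.

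*Proof.* Clear the non-seed registers. The map $E(v)=\chi(v)-\kappa v$ vanishes at $\ell_y$. Its derivative there has eigenvalue $(\nu-1)\kappa\ne0$ along $\ell_y$. For $K\ge3$, it has eigenvalue $-2/K-\kappa=-1$ on the complementary space $\{v\in\mathbb L:v_y=0\}$.

Hence the composition of

$$v\mapsto v-\frac{E(v)}{(\nu-1)\kappa}\qquad\text{and}\qquad v\mapsto v+E(v)$$

fixes $\ell_y$ with zero derivative. On a small ball it at least halves the distance to $\ell_y$. Apply it $n$ times to each seed. ∎

**Proposition B.13 (Start-up).** There are finite $m_1$ and $T_1$ with the following property. For every $m\ge m_1$, a schedule of size at most $T_1+m^2$ takes $V_G$ to a head $V$ with $\|2^mV-V_*\|\le\varrho$. This holds outside a fixed subset of $\Xi$ of probability at most $\eta/2$.

*Proof.* *Step 1: halving.* Apply Lemma B.6 to $\frac12I$ with $n=\lfloor m^{c_0}\rfloor$, for a small constant $c_0>0$. For all large $m$, this gives a schedule $\Phi_m$ of size at most $m$ such that

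$$F_m(V)=2^{m+1}\Phi_m(2^{-m}V)$$

is within $\epsilon_m=2^{1-n}$ of the identity, in value and derivative, on the ball of radius $2K$. Choose $m_0$ with $\sum_{m\ge m_0}\epsilon_m\le\varrho/3$.

The compositions $F_m\cdots F_{m_0}$ converge uniformly over $\Xi$ and the unit ball. Their limit is injective, since distances are multiplied by at least $\prod_m(1-\epsilon_m)>0$.

*Step 2: reaching scale $2^{-m_0}$.* Consider the entropy-ascent flow

$$\dot V=-\frac1B\sum_{t\in\mathbb T}\sum_i\phi(z_i(t))\,(1,\psi_i(t)^\top).$$

The quantity $\langle z,\phi(z)\rangle$ is $K$ times the variance of the coordinates of $z$ under $\operatorname{softmax}(z)$. So $\|V\|^2$ has negative derivative unless all $z_i(t)$ vanish. In that case $b+Wm_t=0$ and $Wd_t=0$ for all $t$, and Lemma B.1(b) gives $V=0$.

By compactness, one finite time brings every starting point with $\|V\|\le\|V_G\|$ into the ball of radius $2^{-m_0-1}$, for every $\xi$. Cycling through bias and weight steps over $\mathbb T$, with a small negative rational $a$, approximates this flow uniformly on that time interval.

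For small enough $|a|$, the iterates stay in the ball of radius $\|V_G\|+1$ and end in the ball of radius $2^{-m_0}$. On the larger ball, each step is the identity plus a contraction, and hence is injective.

*Step 3: the limiting state.* Run Step 2 and then the halvings. The rescaled heads converge uniformly to a continuous function $V_\infty(\xi)$.

For fixed $\xi$, the map from the initial head to this limit is injective and commutes with row permutations. If two rows of $V_\infty$ were equal, then $V_G$ and its row-swapped copy would have the same image. So $V_\infty$ has distinct rows.

The steps (3) depend on $\xi$ only through the multisets $\{\psi_i(t)\}$. By Lemma B.9, $V_\infty$ is a function of the moments. It is a continuous function of them because $\Xi$ is compact.

*Step 4: removing the dependence on the batch.* Apply Lemma B.11 to $V_\infty(\xi)$. Its coefficients are Borel functions of the moments. Such functions are limits in probability of rational polynomials, by the theorems of Lusin and Weierstrass. The output is continuous in the coefficients. By (8), an elementary gate with a polynomial coefficient is a finite product of gates (G1) and (G2).

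Hence one finite program $\mathcal P$ maps $V_\infty(\xi)$ to within $\varrho/3$ of $V_*$, outside a set of probability at most $\eta/2$.

Stop the halvings at a scale $2^{-m_1}$ and run $\mathcal P$ there. By uniform continuity and Corollary B.8, for large $m_1$ the rescaled result is within $2\varrho/3$ of $V_*$. Let $T_1$ be the size of the schedule so far. Further halvings down to scale $2^{-m}$ have total size at most $m^2$, and add error at most $\varrho/3$. ∎

### B.7 Universality (proof of Theorem 5.3)

*Proof.* We first form a circuit $\mathsf C'$ of size $\operatorname{poly}(s)$ that takes approximate moments as input. It reconstructs the features by Lemma B.9, with error below $\eta2^{-q}/2$. By (R3), rounding these approximations gives exactly the rounded features. It then sorts them and evaluates $\mathsf C$. In case (a), this is its output.

In case (b), $\mathsf C'$ obtains labels $\hat y_i$ and must still produce a head. Let $\tilde\psi_i\in\mathbb R^{p_0}$ be the first $p_0$ channels of the reconstructed features, computed to a sufficiently small inverse-polynomial error. The least-norm solution of

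$$\tilde W\tilde\psi_i=e_{\hat y_i},\qquad i=1,\dots,B,$$

is computable in polynomial time. By $\eta$-independence, its norm is at most $2\sqrt B/\eta$. On the true features, it therefore prefers each $\hat y_i$ by a margin of at least $1/2$. The features have norm at most poly. So after multiplying $\tilde W$ by an integer of size poly and rounding, we get an integer head whose predictions survive every perturbation of norm $\eta$. This head, with zero bias, is the output of $\mathsf C'$.

Apply Proposition B.10 to $\mathsf C'$. Precede the resulting program by Lemma B.12, with enough rounds to meet the input tolerance of Corollary B.8. That corollary realizes the combined program within $\eta/2$ at every scale $2^{-m}$ with $m\ge m_*$, where $m_*=\operatorname{poly}(s)$.

Take $m=\max(m_1,m_*)$ and $r=2^{-m}$. Run Proposition B.13 and then this realization. The final rescaled head is within $\eta$ of the centered output of $\mathsf C'$, which proves (a) and (b). The two exceptional sets have total probability at most $\eta$. All rates obey the stated bounds, and the schedule ends at $t=1$.

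The total size is

$$T_1+m^2+\operatorname{poly}(s,m)\le T_0+\operatorname{poly}(s),\qquad T_0:=T_1+\operatorname{poly}(m_1).$$

Proposition B.13 involves neither $q$ nor $\mathsf C$, so $T_0$ does not depend on them.

If the head may be rescaled, start from $rV_G$ with $r=2^{-\operatorname{poly}(s)}$. Replace Proposition B.13 and Lemma B.12 by the polynomial-size program of Lemma B.11. This gives $T_0=0$. ∎

### B.8 Generalization analysis (proof of Theorem 5.4)

*Proof of (a).* Fix $\epsilon>0$. By exchangeability, the posterior of the first label given $(\psi_1,\dots,\psi_B)$ can be taken symmetric in the last $B-1$ arguments. Approximate it in $L^1$ by a bounded continuous function with the same symmetry, and evaluate that function on the rounded features.

The excess error of a plug-in classifier is at most the expected $\ell_1$ error of its posterior estimate. Every function on a finite set is computed by a circuit. So for all large $q$, some label circuit has error at most $\varepsilon^*+\epsilon$.

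For fixed $(i,j)$, the events $\{2^q\psi_{ij}\in\mathbb Z+\frac12\}$ are disjoint as $q$ varies. We may thus choose $q$ so large that their union over $(i,j)$ has probability at most $\epsilon$. Every nondegenerate batch outside this union is $\eta$-regular and $\eta$-independent for all small $\eta$. Apply Theorem 5.3(b), let $\eta\to0$, and then let $\epsilon\to0$. ∎

*Proof of (b).* We use the following form of the Karpinski–Macintyre bound [25, Theorem 8.14]. Suppose a binary function of real inputs and $d$ real parameters is computed by at most $k$ arithmetic operations, exponentials and comparisons. Then the resulting function class has VC dimension $O(k^2d^2)$.

Fix a position $i$ in the batch. By (2), (3) and the formula for $\phi$, the indicator of an error at position $i$ is such a function. Its inputs are the backbone outputs and the label. It has $d=3T$ parameters and uses $k=O(TpBK)$ operations. Its VC dimension is therefore $O(T^4p^2B^2K^2)$.

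The standard VC inequality bounds the expected uniform deviation over $N$ independent clients by $O(T^2pBK/\sqrt N)$. Averaging over $i$ preserves this bound. Replacing one client changes the uniform deviation by at most $1/N$, so McDiarmid's inequality adds $\sqrt{\log(1/\zeta)/(2N)}$ with probability at least $1-\zeta$. The excess error of an empirical minimizer is at most twice the uniform deviation. ∎
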